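# One Bit per Constraint, Plus One: Global Optimality in Reinforcement Learning under an Entropy Ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies in reinforcement learning are sometimes required to keep their entropy in an interval while satisfying $r$ safety constraints. The upper end of the interval makes the feasible set nonconvex even in the space of occupancy measures, so the usual global optimality arguments do not apply. We determine how high this ceiling must be for local search to succeed in finite episodic Markov decision processes. With $r+1$ bits for the whole episode, every local maximizer is global, whatever the horizon and the numbers of states and actions. No smaller ceiling suffices. Above the threshold, a randomly initialized proximal method converges almost surely to the optimal value at rate $O(1/k)$, with a high-probability iteration bound that does not depend on the number of states. The threshold for NP-hardness is exactly one bit lower.

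## 1 INTRODUCTION

Local search is the standard way to train a policy in reinforcement learning (RL). Its success on tabular problems has a well-known explanation. As functions of the occupancy measure, returns and costs are linear and the policy entropy is concave. Entropy bonuses, entropy floors and safety constraints therefore all lead to convex programs.

Diouane, Lucchi and Patil (2022) apply a constrained evolutionary strategy (ES) to problems that fall outside this explanation. They bound the expected entropy of an episode from *above* as well as from below, and they also consider bounds on expected costs. With both kinds of constraints, the problem is

$$\max_\pi\ R(\pi)+\mu H(\pi)\quad\text{s.t.}\quad h_l\le H(\pi)\le h_u,\qquad G_i(\pi)\le b_i\quad(i=1,\dots,r).\tag{1}$$

Here $R$ is the expected return, the $G_i$ are expected costs, $H$ is the expected sum of the action entropies along an episode, and $\mu\ge0$.

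Their analysis concerns stationarity, and the ceiling can indeed obstruct global optimality. Given one choice between two actions and $h_u<\log2$, a policy cannot change its preferred action continuously without becoming infeasible. This raises a question: *how much entropy must be allowed for local search to find a global solution of (1)?*

An episode with $T$ steps and $A$ actions can carry entropy $T\log A$, so one might expect the answer to grow with $T$ or $A$. It depends only on $r$. Logarithms are natural throughout, and one bit means $\log 2$. Our contributions are the following.

- If $h_u\ge(r+1)\log2$, every local maximizer is global, and the constant is sharp. Strictly above the threshold, a feasible step of size $\sigma$ closes a fraction of order $\sigma^2/\log(1/\sigma)$ of the optimality gap. This order is also sharp.
- If $h_u>(r+1)\log2$, a randomly initialized proximal method converges globally for every step size, although non-optimal stationary points exist. For fixed $r$, its iteration bound is polynomial and free of the number of states.
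- If $h_u\ge r\log2$, problem (1) reduces to a convex program. It is NP-hard for a dense set of smaller ceilings.

## 2 RELATED WORK

**Global optimality in policy search.** Global guarantees are known without constraints (Agarwal et al., 2021), with an entropy bonus (Mei et al., 2020), with linear safety constraints (Ding et al., 2020), and for constrained exploration (Wolf et al., 2026). Zeng et al. (2023) show that superlevel sets of the return are connected. These problems are convex in the occupancy measure, as is the entropy floor of Haarnoja et al. (2018).

**Limited randomization and reverse convexity.** A Markov decision process (MDP) with $r$ constraints has an optimal policy with at most $r$ randomizations (Ross, 1989; Altman, 1999). Finding the best deterministic one is NP-hard (Feinberg, 2000). A linear program with one extra reverse convex constraint has a solution on an edge of its polytope (Hillestad and Jacobsen, 1980). Theorems 1(a) and 2(a) below come from combining these counting and edge arguments. Theorem 1(b) extends hardness from zero entropy to ceilings arbitrarily close to $r$ bits.

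**Proximal methods and random perturbations.** Relative entropy proximal steps for policies appear in Rawlik et al. (2012). Their Bregman geometry is developed by Neu et al. (2017) and Müller and Çaycı (2024), and we use the three-point argument of Chen and Teboulle (1993). Our random start resembles the auxiliary objective of the parametric simplex method (Gass and Saaty, 1955). Lemma 9 is an isolation lemma in the spirit of Mulmuley et al. (1987), with exponential perturbations as in Kalai and Vempala (2005).

We know of no earlier work that identifies these thresholds or proves global convergence of a local method under an entropy ceiling.

## 3 METHOD

### 3.1 The framework

**Occupancy measures.** The finite state space is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_T$, so the state includes the time. The first state has law $\nu$, and transitions $p(s'\mid s,a)$ lead from each layer to the next. Each state has at most $A$ actions and is reachable under some policy. All Markov policies are allowed.

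For a policy $\pi$, let $q(s,a)$ be the probability that an episode visits $(s,a)$, and put $q(s)=\sum_aq(s,a)$. These vectors form the polytope (Altman, 1999)

$$Q=\Big\{q\ge0:\ q(s)=\nu(s)\text{ on }\mathcal S_1,\quad q(s')=\sum_{s,a}q(s,a)\,p(s'\mid s,a)\text{ on later layers}\Big\}.$$

At visited states, $\pi(a\mid s)=q(s,a)/q(s)$. We have

$$R(q)=\langle\rho,q\rangle,\qquad G_i(q)=\langle g_i,q\rangle,\qquad H(q)=\sum_{s,a}q(s,a)\log\frac{q(s)}{q(s,a)}.$$

Discount factors and cost penalties can be absorbed in the reward vector $\rho$. Define

$$P=\{q\in Q:G_i(q)\le b_i\ \forall i\},\qquad\Omega=\{q\in P:h_l\le H(q)\le h_u\},\qquad J=R+\mu H.$$

We assume $\Omega\ne\emptyset$, fix a maximizer $q^*$ of $J$ on $\Omega$, and write $J^*=J(q^*)$.

If $\operatorname{supp}q'\subseteq\operatorname{supp}q$ and $\pi',\pi$ are the corresponding policies, the Kullback–Leibler divergence between their trajectory laws is

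$$D(q'\|q)=\sum_{s,a}q'(s,a)\log\frac{\pi'(a\mid s)}{\pi(a\mid s)}=-H(q')-\langle\log\pi,q'\rangle.\tag{2}$$

> **Algorithm 1: Proximal policy search from a random start**
>
> Choose a step size $\eta>0$.
>
> **Step 1.** Draw independent variables $\xi(s,a)$, with $-\xi(s,a)$ exponential of mean one. Let $q_0$ maximize $\langle\xi,q\rangle+H(q)$ over $Q$.
>
> **Step 2.** For $k=0,1,\dots$, let $q_{k+1}$ maximize $\eta J(q)-D(q\|q_k)$ over $\Omega$.

Step 1 is a soft Bellman recursion, recalled in Appendix A.1. All later iterates are feasible. Whenever $q_k\in\Omega$, comparison with $q_k$ gives

$$D(q_{k+1}\|q_k)\le\eta\,\big(J(q_{k+1})-J(q_k)\big).\tag{3}$$

The method is therefore monotone, and its steps are short when $\eta$ is small.

**Remark 1 (Meaning of "local").** Neighborhoods are taken in $Q$, which identifies policies that differ only at unvisited states. This agrees with the usual topology at policies with positive probabilities, such as softmax policies. It agrees everywhere if every policy visits each state with positive probability.

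**Remark 2 (Role of the clock).** The policy must be able to depend on time. If one two-action distribution has to be reused $T$ times, the example of the introduction stays disconnected for every ceiling below $T$ bits.

### 3.2 Height of the ceiling

Let $h_2(x)=-x\log x-(1-x)\log(1-x)$. The first threshold concerns computation. All theorems are proved in the appendix.

> **Theorem 1.**
>
> (a) If $h_u\ge r\log2$, then $J^*$ is the value of the convex program
> $$\max\{R(q)+\mu z:\ q\in P,\ h_l\le z\le h_u,\ z\le H(q)\}.\tag{4}$$
> A solution of (4) yields a solution of (1) through one linear program and one line search.
>
> (b) Fix $r\ge1$ and a rational $\beta\in(0,\frac12)$, and set $h_u=r\,h_2(\beta)$. Deciding whether $J^*$ is at least a given rational number is NP-hard, even when $\mu=h_l=0$.

The ceilings in (b) are dense in $[0,r\log2]$. By (2), each iteration of Algorithm 1 has the form (1), so part (a) shows how to compute it.

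Local search needs one more bit. When $h_u>(r+1)\log2$, write

$$\delta=\min\{1,\ h_u-(r+1)\log2\}.$$

We measure steps by the mixture neighborhoods $N_\sigma(q)=(1-\sigma)q+\sigma Q$.

> **Theorem 2.**
>
> (a) If $h_u\ge(r+1)\log2$, every local maximizer of $J$ on $\Omega$ is global.
>
> (b) Let $h_u>(r+1)\log2$ and $\sigma\in(0,1]$. Let $\theta\in(0,\sigma/2]$ satisfy $h_2(\theta)\le\delta\sigma^2/(16T^2)$. Then, for every $q\in\Omega$, some $q'\in\Omega\cap N_\sigma(q)$ satisfies
> $$J(q')-J(q)\ge\theta\,(J^*-J(q)).$$
>
> (c) For all $r\ge0$, $\mu\ge0$ and $0<h_u<(r+1)\log2$, some instance with $h_l=0$ has a strict local maximizer that is not global.

Part (b) plays the role of gradient domination. It allows $\theta$ of order $\sigma^2/\log(1/\sigma)$ as $\sigma\to0$, with a constant that depends only on $T$ and $\delta$. It needs no constraint qualification, and it covers the equality constraint $h_l=h_u$.

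### 3.3 Global convergence

The convergence results use a Slater condition.

**Assumption 1.** There are $\gamma\in(0,1]$ and $q^\circ\in Q$ with positive entries such that $h_l<H(q^\circ)\le h_u$ and $G_i(q^\circ)\le b_i-\gamma$ for all $i$.

**An ES with an extreme barrier.** Fix $\sigma>0$ and start from any point of $\Omega$. At iteration $k$, draw $d_k$ uniformly from the unit ball of the linear space parallel to $Q$. Move to $q_k+\sigma d_k$ if this point lies in $\Omega$ and improves $J$.

> **Corollary 3.** Let Assumption 1 hold and $h_u\ge(r+1)\log2$. For every $\sigma>0$, however small, this ES satisfies $J(q_k)\to J^*$ almost surely.

**Main convergence theorem.** Algorithm 1 also comes with rates. Put

$$L=T(1+\log A),\qquad C=\frac{4T^2A}{\delta}\Big(6L+2\log\frac1\delta\Big).$$

> **Theorem 4.** Let Assumption 1 hold and $h_u>(r+1)\log2$. Run Algorithm 1 with any $\eta>0$.
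>
> (a) Almost surely, $J^*-J(q_k)=O(1/k)$, with a random constant.
>
> (b) Suppose $\rho$ and the $g_i$ have entries in $[0,1]$, and let $\varepsilon,\alpha\in(0,1)$. With probability at least $1-\alpha$, we have $J^*-J(q_k)\le\varepsilon$ for all
> $$k\ \ge\ \frac1{\eta\alpha}\left(\frac{12(r+1)(1+\mu)L^2C}{\gamma\,\alpha\,\varepsilon}\right)^{r+2}.$$

**Remark about the analysis.** Each iterate is a soft-optimal policy at some temperature $w_k$, for the reward $\xi$ plus a combination of $\rho,g_1,\dots,g_r$. Enforcing the ceiling can lower $w_k$, and the usual proximal argument fails if the temperatures are summable.

A policy with more than $r+1$ bits of entropy at a very low temperature requires $r+2$ near-ties between actions. The algorithm controls only $r+1$ coefficients, so for random $\xi$ it cannot produce that many. Lemma 9 makes this count quantitative without a union bound over states.

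## 4 TEST CASES

Three exactly solvable cases show the limits of these results.

**A trap below $r+1$ bits.** A *chain* has one state and two actions per layer. A policy is a vector $x$ of probabilities of the second action, and $H=\sum_ih_2(x_i)$. Take $r+1$ layers, and choose $\beta<\frac12$ with $(r+1)h_2(\beta)=h_u$. Consider

$$R=x_0+K\sum_{i=1}^rx_i,\qquad x_i\le\beta\quad(i=1,\dots,r),\qquad h_l=0.\tag{5}$$

For large $K$, the point $\hat x=(\beta,\dots,\beta)$ is a strict local maximizer that is not global (Appendix A.3).

For some $c>0$, the feasible points at distance between $c$ and $2c$ from $\hat x$ therefore have values bounded away from $J(\hat x)$ from below. A monotone feasible method with steps shorter than $c$, started near $\hat x$, cannot cross this shell. By (3) and Pinsker's inequality, this applies to Algorithm 1 with small $\eta$. Its initial logits are independent differences of exponentials, so it starts in the trap with positive probability.

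**Stationarity is not enough.** Take $T=1$, $r=0$, $h_l=0$ and $\rho=(0,\frac12,1)$. Let $q\propto e^{-\rho}$ and $h_u=H(q)\approx1.02>\log2$. Along the simplex, $\nabla J(q)=(1+\mu)\nabla H(q)$, so $q$ is a KKT point. Reversing its coordinates gives a better feasible policy. Theorem 4 thus cannot be deduced from a guarantee of stationarity.

**Quadratic forcing misses by a logarithm.** Take $T=1$, $r=\mu=h_l=0$, $\rho=(0,0,0,1)$, $h_u=\log3$ and $q=(\frac13,\frac13,\frac13,0)$. Let $q'\in\Omega\cap N_\sigma(q)$ with $\sigma<\frac13$. Its gain is $x=q'_4\le\sigma$.

Conditioned on the first three actions, $q'$ is a mixture that gives weight at least $1-\sigma$ to the uniform law. Its $\chi^2$ divergence from that law is at most $2\sigma^2$, and hence so is its Kullback–Leibler divergence. Thus

$$\log3\ \ge\ H(q')\ \ge\ x\log(1/x)+(1-x)\log3-2\sigma^2,$$

which gives

$$x\le\frac{2\sigma^2}{\log(1/(3\sigma))}.$$

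The order in Theorem 2(b) is therefore sharp. Moreover, a test that demands a gain of $\kappa\sigma^2/2$, as in Diouane et al. (2022), rejects every point of $N_\sigma(q)$ once $\sigma$ is small, although $q$ is not a local maximizer.

## 5 CONCLUSION

An entropy ceiling destroys the hidden convexity of policy optimization, but a small entropy budget restores its main consequences. One bit per safety constraint gives an exact convex reformulation. One further bit removes all non-global local maximizers, and any excess gives global convergence of a proximal method.

The results assume tabular policies and exact evaluations. They do not cover restricted neural policy classes or noisy estimates. We do not claim that the exponents in Theorem 4(b) are optimal.

# Supplementary Material

## A Main analysis

### A.1 Entropy on the occupancy polytope

Let $F(q)$ be the smallest face of $Q$ containing $q$. The restriction $q^{(t)}$ of $q$ to layer $t$ is a probability vector. Put $\bar D(q'\|q)=\sum_t\mathrm{KL}(q'^{(t)}\|q^{(t)})$.

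**Lemma 5.**

(i) If $q=\sum_jc_jq^j$ is a convex combination in $Q$ with positive weights, then $H(q)-\sum_jc_jH(q^j)=\sum_jc_jD(q^j\|q)$.

(ii) We have $\bar D/T\le D\le\bar D$. In particular, $H$ is strictly concave on $Q$.

(iii) We have $H(q)\le\dim F(q)\cdot\log2$. If $Q'$ is cut from $Q$ by $m$ linear equalities or inequalities, then $H\le(m+j)\log2$ on every $j$-dimensional face of $Q'$.

*Proof.* Part (i) follows by averaging (2).

For (ii), data processing bounds each term of $\bar D$ by $D$. By the chain rule, the $t$-th term of $\bar D$ is at least the contribution of layer $t$ to (2). Strict concavity then follows from (i).

For (iii), let $n_s$ count the actions with $q(s,a)>0$. The directions of $F(q)$ are the vectors supported on $\operatorname{supp}q$ that satisfy the homogeneous flow equations. The equation at an unvisited state is void, because no pair in the support lies at that state or leads to it. Summing over visited states,

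$$\dim F(q)\ge\sum_s(n_s-1),\qquad H(q)\le\sum_sq(s)\log n_s\le\sum_s(n_s-1)\log2.$$

Finally, consider the directions of $F(q)$ on which the $m$ added linear forms vanish. One can move both ways along them within $Q'$, so they are directions of every face of $Q'$ containing $q$. Hence $\dim F(q)-m\le j$. ∎

**Soft-optimal policies.** Write $v\simeq v'$ if $\langle v-v',\cdot\rangle$ is constant on $Q$. Given a reward $c$ and a temperature $w>0$, define by backward induction, with zero terminal values,

$$Z(s,a)=c(s,a)+\sum_{s'}p(s'\mid s,a)V(s'),\qquad V(s)=w\log\sum_ae^{Z(s,a)/w}.\tag{6}$$

The *soft-optimal policy* for $(c,w)$ is $\pi(a\mid s)=e^{(Z(s,a)-V(s))/w}$. The flow equations give $w\log\pi\simeq c$.

Conversely, suppose $q$ is positive and its policy satisfies $w\log\pi\simeq c$. By (2),

$$\langle c,q'\rangle+wH(q')=\langle c,q\rangle+wH(q)-wD(q'\|q)\qquad(q'\in Q).\tag{7}$$

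So $q$ is the unique maximizer of $\langle c,\cdot\rangle+wH$, and the relation $w\log\pi\simeq c$ characterizes the soft-optimal policy.

### A.2 The computational threshold

**Lemma 6.** Let $0<\beta<\bar\beta<\frac12$ and $K>h_2(\beta)/(\beta h_2'(\bar\beta))$. Suppose $x_0\in[0,\bar\beta]$, $x_1,\dots,x_m\in[0,\beta]$, and $x_0+K\sum_{i\ge1}x_i\ge\beta+Km\beta$. Then $\sum_{i=0}^mh_2(x_i)\ge(m+1)h_2(\beta)$, with equality only if every $x_i$ equals $\beta$.

*Proof.* Put $Y=\sum_{i\ge1}(\beta-x_i)$, so that $x_0-\beta\ge KY\ge0$. Concavity of $h_2$ gives

$$\sum_ih_2(x_i)-(m+1)h_2(\beta)\ge h_2'(\bar\beta)(x_0-\beta)-\frac{h_2(\beta)}\beta Y\ge\Big(h_2'(\bar\beta)-\frac{h_2(\beta)}{K\beta}\Big)(x_0-\beta).$$

The last coefficient is positive. Equality therefore forces $x_0=\beta$ and $Y=0$. ∎

*Proof of Theorem 1(a).* Each $q\in\Omega$ gives a feasible pair $(q,H(q))$ of (4) with value $J(q)$.

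Conversely, let $(q,z)$ solve (4). If $H(q)\le h_u$, then $q\in\Omega$ and $J(q)\ge R(q)+\mu z$. Otherwise, take a vertex $y$ of $P$ that maximizes $R$. Lemma 5(iii) gives $H(y)\le r\log2\le h_u$, so some $q'\in[q,y]$ has $H(q')=h_u$. This point is in $\Omega$, and $J(q')\ge R(q)+\mu z$. ∎

*Proof of Theorem 1(b).* We reduce from SUBSET SUM, with positive integers $n_1,\dots,n_d$ and target $n_0>0$. Fix rationals $\bar\beta$ and $K$ as in Lemma 6, and put $M=n_0/(\bar\beta-\beta)$. Use a chain with variables $x_0,\dots,x_{r-1},y_1,\dots,y_d$. The $r$ constraints are

$$x_i\le\beta\quad(1\le i<r),\qquad Mx_0+\sum_jn_jy_j\le M\beta+n_0.$$

The return and its target value are

$$R=\Big(Mx_0+\sum_jn_jy_j\Big)+\Big(x_0+K\sum_{i\ge1}x_i\Big),\qquad R_0=(M\beta+n_0)+\big(\beta+K(r-1)\beta\big).$$

A solution $y$ of SUBSET SUM, together with $x_i=\beta$, is feasible and attains $R_0$.

Conversely, suppose a feasible point has $R\ge R_0$. The last constraint gives $x_0\le\bar\beta$ and $x_0+K\sum_{i\ge1}x_i\ge\beta+K(r-1)\beta$. Lemma 6 and the ceiling then force $x_i=\beta$ for all $i$ and $\sum_jh_2(y_j)=0$. So $y$ is binary. The last constraint and $R\ge R_0$ give $\sum_jn_jy_j=n_0$. ∎

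### A.3 The threshold for local search

**Lemma 7.** Let $q\in\Omega$, $\theta\in(0,1]$ and $\bar q=(1-\theta)q+\theta q^*$. Suppose $z\in P$ satisfies $R(z)\ge R(\bar q)$ and $H(z)\le h_u$. Then the segment $[\bar q,z]$ contains a point $q'\in\Omega$ with $J(q')\ge(1-\theta)J(q)+\theta J^*$.

*Proof.* If $H(\bar q)\le h_u$, take $q'=\bar q$ and use the concavity of $H$. Otherwise, take $q'$ on the segment with $H(q')=h_u$. Then $R(q')\ge R(\bar q)$ and $H(q')\ge\max\{H(q),H(q^*)\}$. ∎

*Proof of Theorem 2(a).* Let $q\in\Omega$ be non-optimal. It suffices to apply Lemma 7 with $\bar q$ and $z$ arbitrarily close to $q$. If $H(q)<h_u$, take $z=\bar q$ with $\theta$ small. Suppose then that $H(q)=h_u$, which implies $R(q^*)>R(q)$.

*Case 1: $q$ is the midpoint of a nondegenerate segment of $P$ on which $R$ is constant.* By strict concavity, the segment has points $y$ arbitrarily close to $q$ with $H(y)<h_u$. Take $z=(1-\theta)y+\theta q^*$ with $\theta$ small.

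*Case 2: there is no such segment.* Then $q$ is a vertex of $P$, or it lies inside an edge on which $R$ is not constant. Since $q$ does not maximize $R$ on $P$, some edge of $P$ has points $z$ arbitrarily close to $q$ with $R(z)>R(q)$. Lemma 5(iii) gives $H(z)\le(r+1)\log2\le h_u$. Take $\theta$ small enough that $R(\bar q)\le R(z)$. ∎

*Proof of Theorem 2(b).* We first release entropy without changing the return or the costs. We then spend it on a step toward $q^*$.

*Step 1: a scalar inequality.* For $v\ge-1$, let

$$\varphi(v)=(1+v)\log(1+v)-v=v^2\psi(v),\qquad\psi(v)=\int_0^1\frac{1-u}{1+uv}\,du.$$

The function $\psi$ is decreasing, with $\psi(-1)=1$ and $\psi(0)=\frac12$. Hence $\psi(xv)\ge\psi(v)/2$ for $x\in[0,1]$, whatever the sign of $v$. Since $\bar D(q'\|q)=\sum_{\operatorname{supp}q}q\,\varphi(q'/q-1)$, this and Lemma 5(ii) give

$$D\big((1-x)q+xq'\,\|\,q\big)\ \ge\ \frac{x^2}{2T}\bar D(q'\|q)\ \ge\ \frac{x^2}{2T}D(q'\|q).\tag{8}$$

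*Step 2: releasing entropy.* Write $q=\sum_jc_jq^j$ as a convex combination, with positive weights, of vertices of

$$\{q'\in Q:\ R(q')=R(q),\ G_i(q')=G_i(q)\ \forall i\}.$$

Lemma 5(iii) gives $H(q^j)\le(r+1)\log2\le h_u-\delta$. Put $y^j=(1-\frac\sigma2)q+\frac\sigma2q^j$ and $\chi=\sigma^2/(8T)$. The points $y^j$ also average to $q$. Applying Lemma 5(i) twice, together with (8),

$$H(q)-\sum_jc_jH(y^j)\ \ge\ \chi\Big(H(q)-\sum_jc_jH(q^j)\Big).$$

So one of these points, say $y$, satisfies

$$H(y)\le(1-\chi)H(q)+\chi(h_u-\delta)\le h_u-\chi\delta.$$

*Step 3: spending it.* Let $z=(1-\theta)y+\theta q^*$. Coordinatewise, $y\le z/(1-\theta)$ and $q^*\le z/\theta$. Lemma 5(i) and (ii) therefore give

$$H(z)-(1-\theta)H(y)-\theta H(q^*)\le(1-\theta)\bar D(y\|z)+\theta\bar D(q^*\|z)\le Th_2(\theta).$$

As $\theta\le\frac12$, we obtain $H(z)\le h_u-\chi\delta/2+Th_2(\theta)\le h_u$. Also $z\in P$ and $R(z)=R(\bar q)$. Both $z$ and $\bar q$ belong to the convex set $N_\sigma(q)$, because $(1-\theta)(1-\frac\sigma2)\ge1-\sigma$. Lemma 7 completes the proof. ∎

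*Proof of Theorem 2(c).* Use instance (5), with $\bar\beta$ and $K$ as in Lemma 6. Let $x$ be feasible with $x_0\le\bar\beta$ and $J(x)\ge J(\hat x)$. Since $H(x)\le h_u=H(\hat x)$, we have $R(x)\ge R(\hat x)$, and Lemma 6 forces $x=\hat x$. So $\hat x$ is a strict local maximizer. The feasible point $(1-\beta,\beta,\dots,\beta)$ has the same entropy and a larger return. ∎

*Proof of Corollary 3.* We work in the affine hull of $Q$, and first check that the interior of $\Omega$ is dense in $\Omega$. A feasible point with $H=h_u$ is not a vertex of $P$, by Lemma 5(iii). By strict concavity, it is a limit of points of $P$ with $h_l<H<h_u$. Any feasible point with $H<h_u$ becomes interior when moved slightly toward $q^\circ$.

Fix a countable base of open balls. By the conditional Borel–Cantelli lemma, almost surely every base ball that is contained in $B(q_k,\sigma)$ infinitely often receives a trial point.

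Let $q$ be a limit point of the iterates, so that $J(q)=\sup_kJ(q_k)$. Suppose $q$ is not optimal. Theorem 2(a) and density give a base ball inside $\Omega\cap B(q,\sigma/2)$ on which $J>J(q)$. Some trial point falls in that ball and is accepted, which is a contradiction. ∎

### A.4 Almost sure convergence of Algorithm 1

From now on, the hypotheses of Theorem 4 hold. For each face $F$ of $Q$ with $\dim F\ge r+2$, fix a nonzero direction $v_F$ of $F$ orthogonal to $\rho,g_1,\dots,g_r$. There are finitely many faces and $\xi$ has a density. Hence, almost surely,

$$\langle\xi,v_F\rangle\ne0\quad\text{for all such }F.\tag{9}$$

We work on this event. By Lemma 5(iii), $v_{F(q)}$ is defined whenever $H(q)=h_u$. Let $\ell_k=\log\pi_k$, where $\pi_k$ is the policy of $q_k$.

**Lemma 8.** Every $q_k$ is positive, and there are $\tau_k>0$ and $\lambda_k\in\mathbb R_+^r$ such that:

(i) $\tau_k\ell_{k+1}\simeq\ell_k+\eta\rho-\sum_i\lambda_{k,i}g_i$;

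(ii) $\lambda_{k,i}\,(b_i-G_i(q_{k+1}))=0$ for all $i$;

(iii) $z=H(q_{k+1})$ maximizes $(1+\eta\mu-\tau_k)z$ over $[h_l,h_u]$.

Consequently, with $w_k=\prod_{j<k}\tau_j$, $u_k=\eta\sum_{j<k}w_j$ and $\Lambda_k=\sum_{j<k}w_j\lambda_j$,

$$w_k\ell_k\simeq\xi+u_k\rho-\sum_i\Lambda_{k,i}g_i.\tag{10}$$

*Proof.* Positivity and (10) hold for $k=0$. Assume they hold at index $k$, and put $c=\ell_k+\eta\rho$.

By (2), $q_{k+1}$ maximizes $\langle c,\cdot\rangle+(1+\eta\mu)H$ on $\Omega$. By Theorem 1(a), the pair $(q_{k+1},H(q_{k+1}))$ solves the corresponding program (4). The pair $(q^\circ,h_l)$ satisfies $z\le H(q)$ strictly, so this constraint has a Lagrange multiplier $\tau_k\ge0$. The Lagrangian separates in $q$ and $z$. This gives (iii) and shows that $q_{k+1}$ maximizes $\langle c,\cdot\rangle+\tau_kH$ on $P$.

Suppose $\tau_k=0$. Then (iii) gives $H(q_{k+1})=h_u$. With $F=F(q_{k+1})$, small moves along $\pm v_F$ stay in $P$, so $\langle c,v_F\rangle=0$. But (10) gives $w_k\langle c,v_F\rangle=\langle\xi,v_F\rangle$, which contradicts (9). Hence $\tau_k>0$.

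Suppose $q_{k+1}$ has a zero entry, and choose one in the earliest possible layer. By reachability, its state is visited. The entropy is a sum over states of concave terms. Moving a fraction $x$ toward $q^\circ$ raises the term of this state by an amount of order $x\log(1/x)$. The other terms and the linear part lose $O(x)$. This contradicts optimality, so $q_{k+1}$ is positive.

Thus $\nabla H(q_{k+1})=-\ell_{k+1}$, and the KKT conditions on the polytope $P$ give (i) and (ii). Multiplying (i) by $w_k$ gives (10) at index $k+1$. ∎

**A weighted descent inequality.** Let $q\in\Omega$. Pair (i) with $q-q_{k+1}$, and use (2) and (ii):

$$\begin{aligned}&\eta\big(J(q)-J(q_{k+1})\big)+\sum_i\lambda_{k,i}\big(b_i-G_i(q)\big)\\&\quad=D(q\|q_k)-\tau_kD(q\|q_{k+1})-D(q_{k+1}\|q_k)+(1+\eta\mu-\tau_k)\big(H(q)-H(q_{k+1})\big).\end{aligned}$$

The last term is nonpositive by (iii). Multiplying by $w_k$ and telescoping,

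$$\eta\sum_{j<k}w_j\big(J(q)-J(q_{j+1})\big)+\sum_i\Lambda_{k,i}\big(b_i-G_i(q)\big)\le D(q\|q_0).$$

By (3), $J(q_j)$ is nondecreasing for $j\ge1$. Taking $q=q^*$ and then $q=q^\circ$ gives, for $k\ge1$,

$$J^*-J(q_k)\le\frac{D(q^*\|q_0)}{u_k},\qquad\gamma\|\Lambda_k\|_1\le D(q^\circ\|q_0)+u_k\big(J^*-J(q^\circ)\big).\tag{11}$$

Property (iii) also shows that the temperature can fall only at the ceiling:

$$w_k<w_{k-1}\ \Longrightarrow\ H(q_k)=h_u.\tag{12}$$

*Proof of Theorem 4(a).* By (11), it suffices to show that $\inf_kw_k>0$. Suppose not. By (12) and compactness, there is a subsequence along which $w_k\to0$, $H(q_k)=h_u$ and $q_k\to q$.

Then $H(q)=h_u$. Put $F=F(q)$. The vector $v_F$ is supported on $\operatorname{supp}q$. On this set $\ell_k$ stays bounded, because $q_k(s,a)\le\pi_k(a\mid s)\le1$. By (10), $\langle\xi,v_F\rangle=w_k\langle\ell_k,v_F\rangle\to0$, which contradicts (9). ∎

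### A.5 A bound independent of the number of states

**Lemma 9.** Fix a deterministic reward $c$, an integer $m\ge0$ and $w>0$. With probability at least $1-(Cw)^{m+1}$, the following holds for all $w'\in(0,w]$ and all $c'$ with $\|c'-c\|_\infty\le w$: the soft-optimal policy for $(\xi+c',w')$ has entropy less than $m\log2+\delta$.

*Proof.* Let $Z,V$ be the ordinary optimal values for the reward $\xi+c$. They are given by (6) with $V(s)=\max_aZ(s,a)$. Put

$$\Gamma=\big(6L+2\log(1/\delta)\big)w,\qquad\mathcal A_s=\{a:Z(s,a)\ge V(s)-\Gamma\}.$$

Consider a population that follows all these nearly optimal actions at once. Its masses are $\omega=\nu$ on $\mathcal S_1$ and

$$\omega(s')=\sum_s\omega(s)\sum_{a\in\mathcal A_s}p(s'\mid s,a)$$

on later layers. Let $Y_t$ be the average of $|\mathcal A_s|-1$ over $\mathcal S_t$, with weights proportional to $\omega(s)$. The total mass after the last action is $M=\prod_t(1+Y_t)\ge1$.

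*Step 1: the entropy is at most $\log M+\delta/2$.* Let $\pi$ be one of the soft-optimal policies in the statement. In each layer, changing the reward adds an error of at most $w$, and softening the maximum adds at most $w\log A$. The values defining $\pi$ therefore differ from $Z,V$ by at most $Lw$. For $a\notin\mathcal A_s$, it follows that

$$\pi(a\mid s)\le e^{-(\Gamma-2Lw)/w'}\le e^{-4L}\delta^2.$$

Let $\mathcal B$ be the event that an episode under $\pi$ uses such an action, and let $\zeta$ be its probability. Since $TA\le e^L$ and $e^{3L/2}\ge4L$, we have $\sqrt\zeta\le\delta/(4L)$.

Let $X=\prod_t1/\pi(a_t\mid s_t)$. Then $H=\mathbb E_\pi\log X$, $\mathbb E_\pi[X\mathbf 1_{\mathcal B^c}]=M$ and $\mathbb E_\pi X\le A^T$. Apply Jensen's inequality separately on $\mathcal B^c$ and on $\mathcal B$:

$$H\le(1-\zeta)\log\frac M{1-\zeta}+\zeta\log\frac{A^T}\zeta\le\log M+h_2(\zeta)+\zeta T\log A.$$

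As $h_2(\zeta)\le2\sqrt\zeta$, the last two terms sum to at most $2L\sqrt\zeta\le\delta/2$.

*Step 2: near-ties in one layer.* Let $\mathcal G_t$ be generated by the entries of $\xi$ outside layer $t$, together with $V(s)$ and the maximizing action at each $s\in\mathcal S_t$. All values in earlier layers are $\mathcal G_t$-measurable. Hence so are $Y_1,\dots,Y_{t-1}$ and the masses $\omega$ on $\mathcal S_t$.

Given the noise outside layer $t$, the values $Z(s,a)$ in that layer are independent, and each is a constant minus an exponential variable. Given $\mathcal G_t$, the non-maximal ones remain independent, each conditioned to lie below $V(s)$. By memorylessness, each gap $V(s)-Z(s,a)$ is then a nonnegative constant plus an exponential variable. So each non-maximal action belongs to $\mathcal A_s$ independently, with probability at most $\Gamma$. For every integer $j\ge1$,

$$\mathbb E\big[(|\mathcal A_s|-j)_+\mid\mathcal G_t\big]\le\mathbb E\Big[\tbinom{|\mathcal A_s|-1}{j}\,\Big|\,\mathcal G_t\Big]\le(A\Gamma)^j.$$

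The weights defining $Y_t$ are $\mathcal G_t$-measurable, so convexity gives $\mathbb E[(Y_t-j+1)_+\mid\mathcal G_t]\le(A\Gamma)^j$.

*Step 3: combining the layers.* Put $\iota=\delta/(4T)<1$ and $I_t=\lceil Y_t-\iota\rceil\ge0$. By Markov's inequality, for $j\ge1$,

$$\mathbb P(I_t\ge j\mid\mathcal G_t)\le(A\Gamma)^j/\iota\le(A\Gamma/\iota)^j.$$

If $\sum_tI_t\ge m+1$, there are nonnegative integers $j_t\le I_t$ with sum $m+1$. There are at most $T^{m+1}$ candidate vectors $(j_t)$. For each one, conditioning on $\mathcal G_T,\mathcal G_{T-1},\dots$ in turn shows that $\mathbb P(I_t\ge j_t\ \forall t)\le(A\Gamma/\iota)^{m+1}$. Hence

$$\mathbb P\Big(\sum_tI_t\ge m+1\Big)\le(TA\Gamma/\iota)^{m+1}=(Cw)^{m+1}.$$

Outside this event,

$$\log M\le\sum_t\log(1+I_t+\iota)\le\sum_t(I_t\log2+\iota)\le m\log2+\delta/4.$$

Step 1 completes the proof. ∎

*Proof of Theorem 4(b).* Set

$$U=\frac{3L}{\alpha\varepsilon},\qquad B=\frac{2(1+\mu)LU}\gamma,\qquad w=\frac\alpha{3\,C^{r+2}\,(2(r+1)B)^{r+1}}.$$

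Since $\xi\le0$, equation (7) gives $D(q\|q_0)\le T\log A-\langle\xi,q\rangle$. For fixed $q$, the right side has mean $L$. By Markov's inequality, with probability at least $1-2\alpha/3$,

$$D(q^*\|q_0)\le\varepsilon U\quad\text{and}\quad D(q^\circ\|q_0)\le\varepsilon U.\tag{13}$$

Also $J^*-J(q^\circ)\le(1+\mu)L$. On the event (13), inequality (11) therefore shows that $(u_k,\Lambda_k)\in[0,B]^{r+1}$ whenever $u_k\le U$.

Cover this cube, to accuracy $w/(r+1)$ in each coordinate, by at most $(2(r+1)B/w)^{r+1}$ deterministic points $(u,\Lambda)$. Apply Lemma 9 at each point, with $c=u\rho-\sum_i\Lambda_ig_i$ and $m=r+1$. The total failure probability is at most

$$\Big(\frac{2(r+1)B}w\Big)^{r+1}(Cw)^{r+2}=\frac\alpha3.$$

Suppose (13) holds and none of these failures occurs. By (10), each $q_k$ is soft-optimal for the reward $\xi+u_k\rho-\sum_i\Lambda_{k,i}g_i$ at temperature $w_k$. Hence $u_k\le U$ and $w_k\le w$ together imply $H(q_k)<h_u$.

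On the other hand, $w_0=1\ge w$, so by (12) the first index with $w_k<w$ has $H(q_k)=h_u$. It follows that $w_k\ge w$ as long as $u_k\le U$.

Thus $u_k\ge U$ for every $k\ge U/(\eta w)$. For these $k$, (11) and (13) give $J^*-J(q_k)\le\varepsilon$. Finally,

$$\frac U{\eta w}=\frac{C^{r+2}}{\eta\alpha}\cdot\frac{9L}{\alpha\varepsilon}\left(\frac{12(r+1)(1+\mu)L^2}{\gamma\alpha\varepsilon}\right)^{r+1},$$

which is at most the bound in the statement. ∎
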